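\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{^{\sf T}}

\title{A short proof of three-dimensional quadratic termination for the gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Dai and Liu showed that three suitable stepsizes, inserted into any gradient method, yield the minimizer of a three-dimensional strictly convex quadratic function. The second stepsize solves a quadratic equation, and their proof relies on an earlier calculation of its coefficients and roots. We give a self-contained proof that needs neither. The equation says that a quadratic form vanishes at the next gradient, and on the relevant plane this form is a single monomial. We exclude only a degenerate case, which the original proof also excludes implicitly and in which we show that the conclusion fails. We also give short derivations of the facts needed to apply the theorem to the Barzilai--Borwein method.
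\end{abstract}

\section{Introduction}\label{intro}
Let $f:\mathbb{R}^n\to\mathbb{R}$ be smooth and write $g_k=\nabla f(x_k)$. A gradient method
\begin{equation}\label{itr}
x_{k+1}=x_k-\alpha_kg_k
\end{equation}
is specified by its stepsizes $\alpha_k>0$. On a strictly convex quadratic function, a stepsize reciprocal to an eigenvalue of the Hessian removes the corresponding component of the gradient for good. Results on quadratic termination show how to obtain such stepsizes, in low dimension, from quantities that are cheap in every dimension.

Yuan \cite{Y} found a stepsize of this kind for steepest descent in two dimensions, and Dai and Yuan \cite{DY} built a monotone method on a variant of it. Huang, Dai and Liu \cite{HDL2} then described a whole class of two-dimensional stepsizes by one quadratic equation. The class contains the stepsize $\alpha_k^{BBQ}$, which is computed from the Barzilai--Borwein (BB) stepsizes \cite{BB} alone. For a quadratic function with Hessian $A$, the latter are
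\begin{equation}\label{bb}
\alpha_k^{BB1}=\frac{g_{k-1}\T g_{k-1}}{g_{k-1}\T Ag_{k-1}},\qquad
\alpha_k^{BB2}=\frac{g_{k-1}\T Ag_{k-1}}{g_{k-1}\T A^2g_{k-1}}.
\end{equation}

The same authors reached dimension three in \cite[Theorem 2.2]{HDL3}. A stepsize $\alpha_k^{new}$ confines the gradients to a plane, any stepsize in the above class confines them to a line, and a stepsize of Rayleigh quotient type finishes. The first and last reductions are immediate. For the middle one, \cite{HDL3} appeals to the proof of \cite[Theorem 2.1]{HDL2}. That proof expands the three coefficients of the equation in coordinates, extracts a common factor, and applies the quadratic formula.

Two recent papers are close to this result. Xie, Liu, Sun and Yuan \cite[Theorem 3.1]{XLSY} prove three-dimensional termination for a particular cyclic method with exact line searches, whose middle step reduces to that of Yuan. Zhou, Gu and Yuan \cite{ZGY} rewrite the general equation of \cite{HDL2} as a determinant pencil with a rank-one matrix symbol. They expand the pencil over a spectral measure and show by a rank count that each node of the measure is an eigenvalue of the pencil \cite[Proposition 2.1 and Remark 2.4]{ZGY}. For a regular pencil, counting roots then gives a second proof of the middle reduction.

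In this paper we obtain the middle reduction without studying the equation as a function of the stepsize. Its left side is a quadratic form in the next gradient, and this form vanishes at eigenvectors. That observation is due to Huang, Dai and Liu, who used it to motivate the equation as a necessary condition \cite[(2.5)--(2.6)]{HDL2}. Our contribution is to notice that it also proves sufficiency: a quadratic form in two variables that vanishes on both axes is a multiple of their product. No coefficient, root or matrix pencil is needed. The first and last reductions are kept as in \cite{HDL3}.

Section \ref{main} proves the theorem, shows that its one exception cannot be removed, and computes the matrix behind $\alpha_k^{new}$. Section \ref{secbb} specializes to the BB method, and Section \ref{concl} comments on higher dimensions.

\section{A quadratic form and the termination theorem}\label{main}
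Throughout, the method \eqref{itr} is applied to
\begin{equation}\label{qp}
\min_{x\in\mathbb{R}^n}\ f(x)=\tfrac12x\T Ax-b\T x,
\end{equation}
where $A$ is symmetric, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors $e_1,\dots,e_n$. Components are taken in this basis, $w^{(t)}=e_t\T w$, which makes the orthogonal invariance assumed in \cite{HDL3} unnecessary. We have
\begin{equation}\label{rec}
g_{i+1}=(I-\alpha_iA)g_i,\qquad g_{i+1}^{(t)}=(1-\alpha_i\lambda_t)\,g_i^{(t)}.
\end{equation}
Hence a zero component stays zero, and an eigenspace of $A$ that contains one gradient contains all later ones. Once a gradient is zero, the iterates stay fixed and nothing is required of later stepsizes.

\subsection{A proof of three-dimensional quadratic termination}
For orthonormal vectors $u_k,v_k,r_k$, put
\[
Q=(u_k,v_k,r_k),\qquad H_k=Q\T AQ.
\]
The stepsize $\alpha_k^{new}$ is the reciprocal of the largest eigenvalue of $H_k$. (The cubic that defines it in \cite{HDL3} is the characteristic polynomial of $H_k$.) The second stepsize is specified as follows.

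\begin{definition}[{\cite[Definition 2.1]{HDL3}}]\label{def}
Let $\nu_1,\nu_2\in\{1,\dots,\ell\}$, and let $\psi_1,\dots,\psi_4$ be real functions with $\psi_1\psi_2=\psi_3\psi_4$ on the spectrum of $A$. Consider the quadratic form
\[
q(w)=g_{\nu_1}\T\psi_1(A)w\cdot g_{\nu_2}\T\psi_2(A)w-g_{\nu_1}\T\psi_3(A)w\cdot g_{\nu_2}\T\psi_4(A)w.
\]
The stepsize $\alpha_\ell$ has the \emph{two-dimensional quadratic termination property} if, for some such $q$, it solves
\begin{equation}\label{eq2d}
q\big((I-\alpha A)g_\ell\big)=0.
\end{equation}
\end{definition}

We call \eqref{eq2d} \emph{vacuous} if it holds for every real $\alpha$ although $g_\ell$ lies in no eigenspace of $A$. A vacuous equation does not select a stepsize and has to be excluded; see Remark \ref{strength} and Proposition \ref{sharp}.

\begin{theorem}\label{thm}
Let $n=3$, let $u_k,v_k,r_k$ be orthonormal, and let $\alpha_k=\alpha_k^{new}$. Then $g_i^{(3)}=0$ for all $i>k$. Suppose further that $k<\ell<p\le m$, that $\alpha_\ell$ solves an equation \eqref{eq2d} which is not vacuous, and that
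\begin{equation}\label{ray}
\alpha_m=\left(\frac{g_p\T\psi(A)g_p}{g_p\T\psi(A)A^cg_p}\right)^{1/c},
\end{equation}
where $c\neq0$ and $\psi$ is positive on the spectrum of $A$. Then $g_{m+1}=0$, whatever the other stepsizes are.
\end{theorem}

\begin{proof}
Since $Q$ is orthogonal, $H_k$ is similar to $A$ and $\alpha_k=1/\lambda_3$. By \eqref{rec}, all gradients after $g_k$ lie in the plane $P=\operatorname{span}\{e_1,e_2\}$.

We claim that $g_{\ell+1}$ lies in an eigenspace. This is clear if $g_\ell$ does, so assume it does not. For each $t$,
\[
q(e_t)=g_{\nu_1}^{(t)}g_{\nu_2}^{(t)}\,(\psi_1\psi_2-\psi_3\psi_4)(\lambda_t)=0.
\]
Thus $q$ has no square terms, and there is a constant $C$ with
\begin{equation}\label{mono}
q(w)=C\,w^{(1)}w^{(2)}\qquad\text{for all } w\in P.
\end{equation}
Here $C\ne0$, because $(I-\alpha A)g_\ell\in P$ for every $\alpha$ and \eqref{eq2d} is not vacuous. So $q(g_{\ell+1})=0$ makes $g_{\ell+1}$ a multiple of $e_1$ or of $e_2$, as claimed.

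Let $\lambda$ be the eigenvalue of this eigenspace, which also contains $g_p$ and $g_m$. If $g_p=0$, we are done. Otherwise \eqref{ray} gives $\alpha_m=1/\lambda$, and $g_{m+1}=(1-\alpha_m\lambda)g_m=0$.
\end{proof}

\begin{remark}\label{strength}
The statement of \cite[Theorem 2.2]{HDL3} corresponds to $\ell=k+j_0$, $p=k+i_0$ and $m=k+j$. It assumes $j_0\ge3$ and that all five functions are positive and analytic. Theorem \ref{thm} needs only $j_0\ge1$ and the positivity of $\psi$. Repeated eigenvalues are allowed, and $g_{\nu_1},g_{\nu_2}$ need not lie in $P$.

Vacuous equations are not mentioned in \cite{HDL3}, but the proof there does not cover them. The calculation it cites finds the coefficients of \eqref{eq2d} to be multiples of one number $\Delta$, and then uses a root formula that requires $\Delta\ne0$ \cite[(2.9) and Theorem 2.1]{HDL2}. This implies our hypothesis.
\end{remark}

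The next result shows that no vacuous equation guarantees termination. Hence Theorem \ref{thm} covers every equation \eqref{eq2d} for which the assertion of \cite{HDL3} is true.

\begin{proposition}\label{sharp}
Keep the assumptions of Theorem \ref{thm}, except that \eqref{eq2d} is now vacuous, so that $\alpha_\ell$ is arbitrary. If none of $\alpha_\ell,\dots,\alpha_{m-1}$ equals $1/\lambda_1$ or $1/\lambda_2$, then $g_{m+1}\ne0$.
\end{proposition}

\begin{proof}
The vector $g_\ell\in P$ lies in no eigenspace. So $\lambda_1<\lambda_2$ and its first two components are nonzero. By \eqref{rec}, the same holds for $g_p$ and $g_m$. By \eqref{ray}, $\alpha_m^{-c}$ is a weighted mean of $\lambda_1^c$ and $\lambda_2^c$ with the positive weights $\psi(\lambda_t)(g_p^{(t)})^2$, $t=1,2$. Therefore $\alpha_m\ne1/\lambda_1$ and $g_{m+1}^{(1)}\ne0$.
\end{proof}

This case does occur. Take $A=\operatorname{diag}\{1,3,4\}$, $g_1=(4/3,4,1)\T$ and $Q=I$. Use $\alpha_1=\alpha_1^{new}=1/4$ and then steepest descent. All later stepsizes equal $1/2$, and $g_{2+i}=2^{-i}(1,(-1)^i,0)\T$ is never zero. Yet each of these stepsizes has the form \eqref{ray} with $p=m$, and solves \eqref{eq2d} with $\psi_1=\dots=\psi_4=1$.

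\subsection{The matrix $H_k$ for delayed gradient methods}
The proof of Theorem \ref{thm} is complete, and the remaining results concern its use. In \cite{HDL3} it is applied to the family of stepsizes
\[
\alpha_i^\psi=\frac{g_{i-1}\T\psi(A)g_{i-1}}{g_{i-1}\T\psi(A)Ag_{i-1}},
\]
which have the form \eqref{ray} with $c=1$ and $p=m-1$. The matrix $H_k$ is found there entry by entry \cite[Theorem 2.5 and Corollary 3.1]{HDL3}. We obtain the same matrix from one identity.

Let $n\ge3$ and $k\ge4$, and let $g_{k-3},g_{k-2},g_{k-1}$ be linearly independent. Put
\[
w_j=\psi^{1/2}(A)g_{k-4+j}\quad(1\le j\le4),\qquad a_j=\alpha_{k-4+j}\quad(1\le j\le3).
\]
As in \cite{HDL3}, let $Q$ come from the Gram--Schmidt process applied to $w_1,w_2,w_3$. Then the $3\times4$ matrix $R=Q\T(w_1,\dots,w_4)$ has a positive diagonal and zeros below it.

\begin{proposition}\label{hk}
The symmetric matrix $H_k$ is tridiagonal, with
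\begin{equation}\label{entries}
H_k^{(j+1,j)}=-\frac{R_{j+1,j+1}}{a_jR_{jj}},\qquad
H_k^{(j,j)}=\frac1{a_j}-\rho_j+\rho_{j-1},
\end{equation}
where $\rho_0=0$ and $\rho_j=R_{j,j+1}/(a_jR_{jj})$. Moreover, $R$ can be computed from the nine numbers $a_j$, $\|w_j\|$ and $\alpha^\psi_{k-3+j}$, $j=1,2,3$.
\end{proposition}

\begin{proof}
By \eqref{rec},
\begin{equation}\label{aw}
Aw_j=(w_j-w_{j+1})/a_j,\qquad j=1,2,3.
\end{equation}
Let $R_j$ be the $j$th column of $R$. For $j\le3$ we have $w_j=QR_j$, and so
\[
H_kR_j=(R_j-R_{j+1})/a_j.
\]
For $j=1$, the third component gives $H_k^{(3,1)}=0$, so $H_k$ is tridiagonal. Component $j+1$ then gives the first formula in \eqref{entries}, and component $j$ gives the second.

Let $G_{ij}=w_i\T w_j$. Use \eqref{aw} to evaluate $w_j\T Aw_j$, and to evaluate both sides of $w_i\T(Aw_j)=(Aw_i)\T w_j$. This yields
\begin{align*}
G_{j,j+1}&=\big(1-a_j/\alpha^\psi_{k-3+j}\big)G_{jj}, &&1\le j\le3,\\
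G_{i,j+1}&=G_{ij}-(a_j/a_i)(G_{ij}-G_{i+1,j}), &&1\le i<j\le3.
\end{align*}
From $G_{11},G_{22},G_{33}$ we thus obtain, in order, $G_{12},G_{23},G_{34},G_{13},G_{24},G_{14}$. The Cholesky relations $G_{ij}=\sum_{t\le i}R_{ti}R_{tj}$, for $i\le3$ and $i\le j\le4$, now determine $R$ row by row.
\end{proof}

\begin{remark}
Recovering a tridiagonal matrix from an extended Cholesky factor is Fletcher's device \cite{F}. That a few scalars suffice is shown in \cite{HDL3} for three gradients, and in \cite[Section 2.2]{ZGY}, through moments, for any number. Proposition \ref{hk} is only a short route to these known facts in the case needed here.
\end{remark}

\section{Consequences for the BB method}\label{secbb}
Taking $\psi=1$ in Proposition \ref{hk} removes the Hessian from the computation of the first stepsize.

\begin{corollary}
Let $u_k,v_k,r_k$ come from the Gram--Schmidt process applied to linearly independent gradients $g_{k-3},g_{k-2},g_{k-1}$. Then $\alpha_k^{new}$ can be computed from $\alpha_i$, $\|g_i\|$ and $\alpha_{i+1}^{BB1}$, $i=k-3,k-2,k-1$.
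\end{corollary}

The second stepsize used in \cite{HDL3} is defined when $\alpha_{\ell-1}^{BB1}\ne\alpha_\ell^{BB1}$. It is
\[
\alpha_\ell^{BBQ}=\frac{2}{\tau+\sqrt{\tau^2-4\delta}},
\]
where $(\tau,\delta)$ is the unique solution of
\begin{equation}\label{lin}
\tau-\delta\,\alpha_i^{BB1}=1/\alpha_i^{BB2},\qquad i=\ell-1,\ell.
\end{equation}
Solving \eqref{lin} shows that $\tau$ and $\delta$ are the quotients written $\phi_2/\phi_3$ and $\phi_1/\phi_3$ in \cite{HDL2,HDL3}. The system itself appears in \cite[(2.20) and (2.22)]{HDL2}. Showing that $\alpha_\ell^{BBQ}$ solves an equation \eqref{eq2d} takes a separate calculation, under invertibility assumptions \cite[Theorem 2.6]{HDL2}. The following argument needs neither.

\begin{corollary}\label{corbb}
Let $n=3$, let $u_k,v_k,r_k$ be orthonormal, and let $\alpha_k=\alpha_k^{new}$. Suppose that $\alpha_\ell=\alpha_\ell^{BBQ}$ for some $\ell\ge k+3$. Suppose also that, for some $m\ge\ell+2$, the stepsize $\alpha_m$ is $\alpha_m^{BB1}$, $\alpha_m^{BB2}$ or their geometric mean. Then $g_{m+1}=0$.
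\end{corollary}

\begin{proof}
We may assume $g_m\neq0$. For $i=\ell-1,\ell$, the nonzero vector $g_{i-1}$ lies in $P$, so
\[
g_{i-1}\T(A-\lambda_1I)(A-\lambda_2I)g_{i-1}=0.
\]
Divide by $g_{i-1}\T Ag_{i-1}$ and use \eqref{bb}. We find that $\tau=\lambda_1+\lambda_2$ and $\delta=\lambda_1\lambda_2$ solve \eqref{lin}. Hence $\alpha_\ell=1/\lambda_2$, and $g_{m-1}$ and $g_m$ are multiples of $e_1$. Both BB stepsizes at iteration $m$ then equal $1/\lambda_1$, which gives $g_{m+1}=0$.
\end{proof}

The choice $(k,\ell,m)=(3,6,8)$ gives $g_9=0$ for the three methods tested in \cite[Section 2.1]{HDL3}.

\section{Conclusion and discussion}\label{concl}
We have proved the three-dimensional termination theorem of \cite{HDL3} from the recurrence \eqref{rec} and the identity \eqref{mono}. That identity replaces the one calculation on which the original proof depends, and its constant never has to be evaluated. Proposition \ref{sharp} shows that the only excluded case is one where the assertion is false.

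The same reasoning works in higher dimensions. Let $q$ be a homogeneous polynomial of degree $d$ that vanishes at every vector with fewer than $d$ nonzero components. On the span of $d$ of the vectors $e_t$, it vanishes on each coordinate hyperplane. Each of its monomials there contains all $d$ coordinates, so it is a multiple of their product. Consequently, if $g_\ell$ has exactly $d$ nonzero components and $q((I-\alpha A)g_\ell)$ is not identically zero in $\alpha$, then every root removes a component. An example is
\[
q(w)=\det\big(y_i\T A^{j-1}w\big)_{i,j=1}^d
\]
with arbitrary vectors $y_i$, since $w,Aw,\dots,A^{d-1}w$ are dependent when $w$ has fewer than $d$ nonzero components. Determinants of this type are the rank-one pencils studied in \cite{ZGY}. These statements concern exact arithmetic, and they do not explain how well the stepsizes perform when more than $d$ components are present.

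\begin{thebibliography}{9}

\bibitem{BB} J.~Barzilai and J.~M. Borwein, \emph{Two-point step size gradient methods}, IMA J. Numer. Anal., 8 (1988), pp.~141--148.

\bibitem{DY} Y.-H. Dai and Y.-X. Yuan, \emph{Analysis of monotone gradient methods}, J. Ind. Manag. Optim., 1 (2005), pp.~181--192.

\bibitem{F} R.~Fletcher, \emph{A limited memory steepest descent method}, Math. Program., 135 (2012), pp.~413--436.

\bibitem{HDL2} Y.-K. Huang, Y.-H. Dai, and X.-W. Liu, \emph{Equipping the Barzilai--Borwein method with the two dimensional quadratic termination property}, SIAM J. Optim., 31 (2021), pp.~3068--3096. Numbering refers to arXiv:2010.12130.

\bibitem{HDL3} Y.-K. Huang, Y.-H. Dai, and X.-W. Liu, \emph{A mechanism of three-dimensional quadratic termination for the gradient method with applications}, arXiv:2212.07255, 2022.

\bibitem{XLSY} Y.~Xie, J.-P. Liu, C.~Sun, and Y.-X. Yuan, \emph{New gradient methods with 3-dimensional quadratic termination}, arXiv:2602.13141, 2026.

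\bibitem{Y} Y.-X. Yuan, \emph{A new stepsize for the steepest descent method}, J. Comput. Math., 24 (2006), pp.~149--156.

\bibitem{ZGY} Y.~Zhou, R.~Gu, and Y.-X. Yuan, \emph{Structured spectral step-sizes and rebound-aware ordering for gradient methods}, arXiv:2606.25311, 2026.

\end{thebibliography}
\end{document}
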